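# Near-Optimal Microdata Release under Both *Pk*-anonymity and Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microdata release is governed by two privacy notions, $k$-anonymity and $\varepsilon$-differential privacy (DP), and the second is widely believed to cost far more utility. Ikarashi, Kikuchi, Chida and Takahashi extended $k$-anonymity to randomized mechanisms under the name $Pk$-anonymity. They showed that it can hold together with $\varepsilon$-DP and left the theory of utility open. We determine what it costs to have both.

First, we give a mechanism that satisfies $Pk$-anonymity and $\varepsilon$-DP. For every table of $n$ records and every bounded loss function on $N$ released values, its average information loss exceeds that of the best $Pk$-anonymization by $O((\ln(nN)/(\varepsilon k))^{1/3})$. The benchmark need not be differentially private or efficient, and it includes optimal $k$-anonymization. The mechanism runs in time polynomial in $n$ and $N$. Second, we prove that the cube root is optimal, whatever the running time. Finally, we extend the mechanism to unbounded losses and to tables with a sensitive attribute.

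## 1 Introduction

Statistical disclosure control and privacy preserving data publishing share a basic task: to publish a table of individual records that protects its subjects and stays close to the original.

The classical requirement is $k$-anonymity [25], under which each released value occurs at least $k$ times. Its appeal is that protection adapts to the data. A record is coarsened only as far as is needed to merge it with $k-1$ others. Differential privacy [8] gives a much stronger guarantee, but it requires randomization, to which the definition of $k$-anonymity is poorly suited.

Ikarashi et al. [18] connected the two through $Pk$-anonymity, which bounds by $1/k$ the posterior probability of every link between a person and a released record. For deterministic mechanisms it coincides with $k$-anonymity. They then showed how to tune the post randomization method (PRAM) [19] to satisfy both $Pk$-anonymity and $\varepsilon$-DP.

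### 1.1 Motivations

The aims of [18] were to merge the two notions and to compare randomized and deterministic methods on a common scale. A constant table also satisfies both notions, so these aims lead to a question about utility, whose theoretical analysis was left there as future work.

> How much more information must a release lose to satisfy $\varepsilon$-DP as well as $Pk$-anonymity, compared with the best anonymization of the same table?

This question underlies a continuing debate. For example, Domingo-Ferrer and Sánchez [7] argue that DP with a small $\varepsilon$ destroys the utility of microdata, and they recommend probabilistic $k$-anonymity. An answer has to hold table by table, since a worst-case error bound misses the adaptivity that makes $k$-anonymity attractive.

### 1.2 Contributions

Let $n$ be the record count, let $N$ be the number of values that a released record can take, and put

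$$\zeta=\left(\frac{\ln(3nN)}{\varepsilon k}\right)^{1/3}.$$

*Competing with Every $Pk$-anonymization.* For any loss function with values in $[0,1]$, we construct an $\varepsilon$-DP $Pk$-anonymization whose average loss is within $O(\zeta)$ of the optimum over all $Pk$-anonymizations (Theorem 1). It has four properties.

1. Neither privacy notion has a failure probability, and the mechanism has the same $k$ as the benchmark.
2. The guarantee holds on every table. The benchmark includes optimal generalization, suppression and microaggregation, and every randomized method that is $Pk$-anonymous.
3. The loss need not be a metric, and the bound does not depend on the number of possible private values.
4. The time is polynomial in $n$ and $N$. In the same model, optimal $k$-anonymization is NP-hard to approximate within a small additive constant.

*Determining the Price of DP.* An excess loss of order $\min\{1,\zeta\}$ is unavoidable when $k$ is large and $N\ge n^2$ (Theorem 2). In that range, adding DP costs a vanishing amount for all losses and tables exactly when $\varepsilon k/\ln N\to\infty$.

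*Extending the Mechanism.* For unbounded losses we obtain $1+\alpha$ times the optimum, outside an expected $O(\zeta/\alpha)$ fraction of the records (Theorem 3). A sensitive column that $k$-anonymization would copy unchanged can be included in the DP guarantee while few of its entries are altered (Theorem 4).

The results concern orders of growth. Our constants are not optimized and are too large to give useful bounds for the small $k$ common in practice. We assume a trusted administrator, and $N$ may be exponential in the number of attributes.

### 1.3 Related Work

**On Optimal Anonymization.** Optimal $k$-anonymization is NP-hard [23]. Approximation ratios $O(k)$ [1] and, in time exponential in $k$, $O(\log k)$ [14] are known for structured losses. Soria-Comas and Domingo-Ferrer [24] proposed another probabilistic $k$-anonymity. Replacing groups by a bipartite graph between persons and records was studied by Wong et al. [26] and Choromanski et al. [5]. The last step of our mechanism, which draws a random matching, follows the idea of [26]. These works do not provide DP.

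**On Microdata Release with DP.** Li et al. [21] obtained $(\varepsilon,\delta)$-DP from sampling followed by a safe form of $k$-anonymization. For synthetic data in Wasserstein distance, there are worst-case rates [4], and instance-wise rates in one and two dimensions [11]. We know of no published bound against optimal $Pk$-anonymization for general losses.

The exponential mechanism [22] over sparse tables, as used by Blum et al. [3], suggests the exponent $1/3$ in our problem but takes exponential time. For query release, their cube root has recently been improved to a square root, with a factor depending on the private domain [12, 28]. In our problem the cube root is the true rate.

**On Private Optimization.** Gupta et al. [15] showed that a repeated exponential mechanism can charge a person only for the rounds that serve that person. Ghazi et al. [13] obtained pure DP for such algorithms by proving a one-sided bound and then subsampling. They also treated one-sided threshold tests. We use their argument. For coverage problems these algorithms reach the ratio $1-1/e$, and their scores are sums of individual terms.

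Our problem has capacities, so whether a person is served depends on the other persons. The main new steps are a joint choice of a value and a cutoff that keeps the one-sided bound (Lemma 4), a passage from the sample to the table that keeps the rate (Lemma 7), and the hard instance of Theorem 2. We also use allocation by public prices [17], online gradient descent [27], Maurey's sampling argument, and packing through group privacy [16].

### 1.4 Organization of Paper

Section 2 fixes the model. Section 3 explains why existing methods fall short, then presents and analyzes the mechanism. Section 4 proves the lower bound, Section 5 gives the extensions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic Settings

An administrator holds a private table and releases a table with the same number of records, in random order. The record count, the value sets and the loss function are public. Throughout, $1\le k\le n$ and $0<\varepsilon\le1$. Running times count arithmetic operations and exact draws from explicitly given finite distributions.

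### 2.2 Notation

- $\mathcal R=\{1,\dots,n\}$: the set of persons
- $\mathcal V,\mathcal V'$: the finite sets of private and released values, with $N=|\mathcal V'|$
- $\tau:\mathcal R\to\mathcal V$: a private table
- $\Delta$: a mechanism, which maps $\tau$ to a random assignment $\Delta(\tau):\mathcal R\to\mathcal V'$
- $\Pi$: an independent, uniformly random permutation of $\{1,\dots,n\}$
- $T'$: the released table, defined by $T'\circ\Pi=\Delta(\tau)$
- $m$: a histogram, that is, nonnegative integers $(m_y)_{y\in\mathcal V'}$ with sum $n$

We write $a_+=\max\{a,0\}$. Given the assignment, $T'$ is uniform among the tables with the same histogram.

### 2.3 *Pk*-anonymity and Differential Privacy

**Definition 1** ($Pk$-anonymization [18]). A mechanism is a $Pk$-anonymization if, for every prior distribution of the private table, every $\tau'$ of positive probability, and all $r,r'$,

$$\Pr[\Pi(r)=r'\mid T'=\tau']\le 1/k.$$

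**Definition 2** ($\varepsilon$-DP [8]). A mechanism satisfies $\varepsilon$-DP if changing one record of $\tau$ changes the probability of each released table by a factor of at most $e^\varepsilon$.

Thus DP concerns the distribution of the histogram. $Pk$-anonymity concerns the assignment given the histogram, and it has a linear description. A *plan* for $m$ is a matrix $x$ satisfying

$$0\le x_{r,y}\le m_y/k,\qquad \sum_y x_{r,y}=1,\qquad \sum_r x_{r,y}=m_y.$$

Every histogram has a plan, for example $x_{r,y}=m_y/n$.

**Lemma 1.**
(a) *$\Delta$ is a $Pk$-anonymization if and only if, for every $\tau$ and every histogram $m$ of positive probability, $x_{r,y}=\Pr[\Delta(\tau)(r)=y\mid m]$ is a plan for $m$.*

(b) *Given a plan $x$ for $m$, one can draw in polynomial time an assignment with histogram $m$ and marginals $x$.*

*(Proof of Lemma 1)* Fix $\tau$, and let $\tau'$ have histogram $m$ and $\tau'(r')=y$. Given $m$, the table $T'$ is independent of the assignment. If $r$ is assigned $y$, then $\Pi(r)$ is uniform on the $m_y$ positions holding $y$. The posterior in Definition 1 is therefore $x_{r,y}/m_y$. A general prior gives an average of such posteriors, which proves (a).

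For (b), split column $y$ into $m_y$ equal columns. The result is doubly stochastic, and we draw a permutation from its Birkhoff–von Neumann decomposition. $\Box$

### 2.4 Information Loss

A loss function $c(v,y)$ measures the damage done by releasing $y$ in place of $v$. Examples are the fraction of suppressed cells and a normalized distance. Until Section 5, $c$ takes values in $[0,1]$. We write $c_{r,y}=c(\tau(r),y)$.

**Definition 3** (loss and optimum). We put

$$\mathrm{Loss}(\Delta,\tau)=\frac1n\,\mathbb E\sum_r c_{r,\Delta(\tau)(r)},\qquad \mathrm{OPT}_k(\tau)=\inf_\Delta \mathrm{Loss}(\Delta,\tau),$$

where the infimum ranges over all $Pk$-anonymizations.

An assignment in which every used value occurs at least $k$ times is itself a plan. Hence $\mathrm{OPT}_k(\tau)$ is at most the loss of the optimal $k$-anonymization.

## 3 Near-Optimal *Pk*-anonymization with DP

### 3.1 Problem with PRAM and *k*-anonymity

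Neither established method can approach $\mathrm{OPT}_k$, even without DP. PRAM replaces each value $v$ independently by $y$ with probability $A_{v,y}$, for a fixed matrix $A$.

**Proposition 1.** *Let $k\ge2$ divide $n$, let $\mathcal V=\mathcal V'$ have $n/k$ elements, and let $c(v,y)=\mathbf 1[v\ne y]$. If $\tau$ contains each value $k$ times, then $\mathrm{OPT}_k(\tau)=0$, but every PRAM that is a $Pk$-anonymization has loss at least $1-\sqrt{2k/n}$.*

*(Proof of Proposition 1)* The table is already $k$-anonymous. Put $\kappa=(n-1)/(k-1)$. As in [18], apply Definition 1 to a table with one $u$ and $n-1$ copies of $v$ whose histogram is released unchanged. This gives $A_{u,u}A_{v,v}\le\kappa A_{u,v}A_{v,u}$, which also holds for $u=v$. Hence

$$A_{u,u}A_{v,v}\le\sqrt{\kappa A_{u,u}A_{u,v}A_{v,v}A_{v,u}}\le\tfrac{\sqrt\kappa}{2}\,(A_{u,u}A_{u,v}+A_{v,v}A_{v,u}).$$

Summing over $u,v$ gives $\operatorname{tr}A\le\sqrt\kappa$. The expected fraction of retained records is $(k/n)\operatorname{tr}A\le\sqrt{2k/n}$. $\Box$

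For $k$-anonymity, and again in Section 4, we use a standard property of random signs, proved in Appendix A. A sign vector is *balanced* if its entries sum to zero.

**Lemma 2.** *For positive integers $k,K$ with $k/2\le K\le k$, there are balanced $\sigma_1,\dots,\sigma_K\in\{\pm1\}^{2k}$ such that every probability vector $q\in\mathbb R^{2k}$ satisfies*

$$\frac1K\sum_j|\langle\sigma_j,q\rangle|\ge\frac12\|q\|_2-5\sqrt{\frac{\ln(2k)}k}.$$

**Proposition 2.** *For every sufficiently large integer $k$, there is an instance with $n=N=2k$ and $\mathrm{OPT}_k(\tau)=0$ on which every $k$-anonymous assignment has loss at least $1/6$.*

*(Proof of Proposition 2)* Take $K=k$. The persons hold the vectors $\pm\sigma_j$, and the released values are the $2k$ coordinates. The loss is 0 where the person's sign is $+1$, and 1 elsewhere. Releasing each value once, with weight $1/k$ on every pair of loss zero, gives a plan.

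For a histogram $m=2kq$, the holder of $\sigma$ has $k(1+\langle\sigma,q\rangle)$ records of loss zero. Under any plan, the pair $\pm\sigma_j$ therefore loses at least $|\langle\sigma_j,q\rangle|$. A $k$-anonymous table has at most two distinct values, so $\|q\|_2\ge1/\sqrt2$. By Lemma 2 the average loss is at least $1/(4\sqrt2)-o(1)$. $\Box$

Conventional $k$-anonymity also meets a computational barrier. For every fixed $\alpha>0$, given a family of $k$-element subsets of $n$ points, it is NP-hard to distinguish two cases [9, 10]: some $n/k$ of the sets partition the points, or any $n/k$ of them cover at most $(1-1/e+\alpha)n$ points.

Take the sets as released values, with loss 0 on their members and 1 elsewhere. The optimal $k$-anonymization then has loss either 0 or at least $1/e-\alpha$. Replicating the points preserves this gap and makes $k$ much larger than $\ln(nN)$. The freedom offered by $Pk$-anonymity is thus essential to our result.

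### 3.2 Intuitive Design

By Lemma 1, it suffices to choose a good histogram under DP. The plan can then be optimized using the raw table.

We build the histogram in rounds, on a random sample. Each person has a price, which rises when the person is served and falls otherwise. Each round picks a value and serves about $h$ persons who gain most from it at their current prices. Here $h$ is the size of a group of $k$ after sampling. The prices discourage serving anyone more often than the others.

Serving exactly the best $h$ persons would let one changed record alter other persons' prices, and these changes could spread. We therefore choose a cutoff together with the value. Given these choices, each price depends on one record only. The cutoff is drawn by a stopping rule, and unfilled places are valued at the cutoff. This valuation ensures that an additional person never decreases the normalizing constant, which is what the privacy proof needs.

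### 3.3 Definition and Analysis of the Mechanism

Put $\Lambda=\ln(3nN)$ and $h=\lfloor\varepsilon k/4\rfloor$. If $h<\Lambda$, the mechanism releases a fixed constant table. Otherwise put

$$p=\frac hk,\quad \eta=\Big(\frac\Lambda h\Big)^{1/3},\quad L=\Big\lceil\frac{n}{k\eta^2}\Big\rceil,\quad Q=\frac{Lk}{n},\quad \gamma=\frac1{2(Q+1)}.$$

There are $L$ rounds, and $Q$ is the number of times each person should be served. We have

$$\eta\le\min\{1,2\zeta\},\qquad \frac1h\le\eta^3,\qquad \eta^{-2}\le Q\le2\eta^{-2},\qquad \frac nk=\frac{pn}h.\tag{1}$$

The *gain* of $r$ from $y$ is $g_{r,y}=1-c_{r,y}/2$.

List the pairs $(\theta,r)\in\{1/h,2/h,\dots,1\}\times\mathcal R$ by decreasing $\theta$, breaking ties by $r$. Append a final item with $\theta=0$. We call these $J=hn+1$ items *levels* and write $\theta_\ell$ for the threshold at level $\ell$.

**Algorithm 1** (choosing a value and a cutoff)

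input: a set $S\subseteq\mathcal R$ and surpluses $s_{r,y}\in\{0,1/h,\dots,1\}$ for $r\in S$, $y\in\mathcal V'$

output: a value $y$ and a level $\ell$

1. Let $B_{y,\ell}$ be the set of $r\in S$ for which $s_{r,y}>0$ and $(s_{r,y},r)$ is among the first $\ell$ levels.
2. Let $q_{y,\ell}=\min\{1,e^{-\gamma(h-|B_{y,\ell}|)}\}$ for $\ell<J$, and let $q_{y,J}=1$.
3. Let $D_{y,\ell}$ be the sum of the $h$ largest numbers in the list formed by $(s_{r,y})_{r\in S}$ and $h$ copies of $\theta_\ell$.
4. Output $(y,\ell)$ with probability $P_S(y,\ell)$ proportional to
$$W_{y,\ell}=e^{\gamma D_{y,\ell}}\;q_{y,\ell}\prod_{i<\ell}(1-q_{y,i}).$$

**Algorithm 2** (microdata release)

input: $\tau$, $c$, $k$, $\varepsilon$

output: an assignment $\Delta(\tau)$

1. Put each person in $S$ independently with probability $p$. Give every $r\in S$ the price $w_r=1$.
2. For $t=1,\dots,L$:
   - Put $s_{r,y}=\lfloor h(g_{r,y}-w_r)_+\rfloor/h$ and obtain $(y_t,\ell_t)$ from Algorithm 1.
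   - Put $a_{r,t}=\mathbf 1[r\in B_{y_t,\ell_t}]$ and update $w_r\leftarrow\big(w_r+\eta(a_{r,t}-k/n)\big)_+$.
3. Form a histogram $m$ from $\lfloor n/L\rfloor$ or $\lceil n/L\rceil$ copies of each $y_t$, using a fixed pattern with total $n$.
4. Compute a plan for $m$ minimizing $\sum_{r,y}c_{r,y}x_{r,y}$, and draw the assignment by Lemma 1(b).

As always, only the shuffled table $T'$ is published.

**Theorem 1** (near-optimal release). *The mechanism is a $Pk$-anonymization, satisfies $\varepsilon$-DP, and runs in time polynomial in $n$ and $N$. For every $c$ with values in $[0,1]$ and every $\tau$,*

$$\mathrm{Loss}(\Delta,\tau)\le\mathrm{OPT}_k(\tau)+132\,\zeta.$$

*(Proof of Theorem 1)* If $h<\Lambda$, then $\zeta>1/2$ and the constant table meets every claim. Assume $h\ge\Lambda$.

For $u\in\mathbb R_{\ge0}^{\mathcal V'}$, define

$$F(u)=\max\Big\{\sum_{r,y}g_{r,y}x_{r,y}\ :\ 0\le x_{r,y}\le u_y,\ \ \sum_yx_{r,y}\le1,\ \ \sum_rx_{r,y}\le ku_y\Big\}.$$

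Define $F_S(u)$ in the same way, with rows restricted to $S$ and with $hu_y$ in place of $ku_y$. Let $U=\{u\ge0:\sum_yu_y=n/k\}$. The rounds produce the vector $\hat u\in U$ given by $\hat u_y=|\{t:y_t=y\}|/Q$.

We use five lemmas.

**Lemma 3.** *The least total loss of a plan for $m$ is $2(n-F(m/k))$.*

**Lemma 4.** *Algorithm 1 has the following properties.*

(a) *Its output satisfies $|B_{y,\ell}|\le h$.*

(b) *Let a person $r$ be added to $S$, with the other surpluses unchanged. Then $P_{S\cup\{r\}}(y,\ell)\le e^{2\gamma a}P_S(y,\ell)$, where $a\in\{0,1\}$ indicates whether $r$ belongs to the new $B_{y,\ell}$.*

(c) *Let $G=\sum_{r\in B_{y,\ell}}s_{r,y}$ for the output, and let $G^*=\max_yD_{y,J}$. Then $\mathbb E G\ge G^*-\ln(NJ)/\gamma$.*

**Lemma 5.** *Let $w_{r,t}$ be the price at the start of round $t$. For every sequence $(y_t,\ell_t)_t$ and every $r\in S$,*

$$\sum_ta_{r,t}\le Q+1,\qquad \sum_tw_{r,t}\,(k/n-a_{r,t})\le2\eta Q.$$

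**Lemma 6.** *For every fixed $S$ and every $u\in U$, $\ \mathbb E F_S(\hat u)\ge F_S(u)-4\eta|S|-12\eta pn$.*

**Lemma 7.** *For the random sample $S$, the following hold.*

(a) *$\mathbb E F_S(u)\ge pF(u)-\eta pn$ for every fixed $u\in U$.*

(b) *$\mathbb E[F_S(\hat u)-pF(\hat u)]\le15\eta pn$.*

Lemma 3 identifies the objective. Lemmas 4 and 5 give privacy. Lemma 6 says that the rounds nearly maximize the objective on the sample, and Lemma 7 transfers this to the table.

*(Proof of Lemma 3)* For $x$ feasible in $F(m/k)$, put $d=n-\sum_{r,y}x_{r,y}$. Then

$$2\Big(n-\sum g_{r,y}x_{r,y}\Big)=\sum c_{r,y}x_{r,y}+2d,$$

and the plans are exactly the feasible matrices with $d=0$. Among the optimal matrices, take one with least $d$.

Suppose $d>0$. Some row $r$ has sum below 1, and some column $y$ has sum below $m_y$. Since $n\ge k$, some $r_1$ has $x_{r_1,y}<m_y/k$.

If row $r_1$ has sum below 1, add a small $\delta>0$ to $x_{r_1,y}$. Otherwise some $y_1$ has $x_{r_1,y_1}>x_{r,y_1}$. In that case add $\delta$ to $x_{r_1,y}$ and to $x_{r,y_1}$, and subtract $\delta$ from $x_{r_1,y_1}$.

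Either change keeps $x$ feasible, lowers $d$ by $\delta$, and raises $\sum c_{r,y}x_{r,y}$ by at most $2\delta$. This contradicts the choice of $x$. $\Box$ (Lemma 3)

*(Proof of Lemma 4)* For fixed $y$, consider a scan of the levels that stops at level $\ell$, on reaching it, with probability $q_{y,\ell}$. Then $W_{y,\ell}$ is $e^{\gamma D_{y,\ell}}$ times the probability that the scan stops at $\ell$.

(a) Each level adds at most one person, and the scan surely stops when $|B_{y,\ell}|=h$. So $W_{y,\ell}=0$ if $|B_{y,\ell}|>h$.

Members of $B_{y,\ell}$ have surplus at least $\theta_\ell$, and nonmembers have surplus at most $\theta_\ell$. Thus, when $|B_{y,\ell}|\le h$,

$$D_{y,\ell}=\sum_{r\in B_{y,\ell}}s_{r,y}+(h-|B_{y,\ell}|)\,\theta_\ell.\tag{2}$$

(b) Mark quantities for $S\cup\{r\}$ with a prime. Since $q'_{y,\ell}\ge q_{y,\ell}$, the two scans can be coupled to stop at levels $i'\le i$. The quantity $D_{y,\ell}$ is nonincreasing in $\ell$, and $D'_{y,\ell}\ge D_{y,\ell}$. Hence $D'_{y,i'}\ge D_{y,i}$. Exponentiating and taking expectations gives $\sum_\ell W'_{y,\ell}\ge\sum_\ell W_{y,\ell}$ for every $y$. The normalizing constant therefore does not decrease.

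If $a=0$, the sets $B_{y,1},\dots,B_{y,\ell}$ are unchanged, so $W'_{y,\ell}=W_{y,\ell}$ by (a) and (2). If $a=1$, we have $D'_{y,\ell}\le D_{y,\ell}+1$ and $q'_{y,\ell}\le e^\gamma q_{y,\ell}$, and no factor $1-q_{y,i}$ increases. Thus $W'_{y,\ell}\le e^{2\gamma}W_{y,\ell}$.

(c) We have $W_{y,\ell}\le e^{\gamma G}$ for every possible output. For $\ell<J$ this follows from (2), $\theta_\ell\le1$ and the definition of $q_{y,\ell}$. For $\ell=J$ it follows from (2) and $\theta_J=0$.

Since $D_{y,\ell}\ge D_{y,J}$, the normalizing constant is at least $e^{\gamma G^*}$. Hence $\gamma(G^*-G)\le\ln(1/P_S(y,\ell))$. The expectation of the right side is an entropy, which is at most $\ln(NJ)$. $\Box$ (Lemma 4)

*(Proof of Lemma 5)* A person is served only with positive surplus, and hence only at a price below 1. So prices never exceed $1+\eta$. The update rule gives $w_{r,L+1}\ge1+\eta(\sum_ta_{r,t}-Q)$, and the first claim follows.

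Next,

$$w_{r,t+1}^2\le w_{r,t}^2+2\eta w_{r,t}(a_{r,t}-k/n)+\eta^2(a_{r,t}-k/n)^2,$$

and $\sum_t(a_{r,t}-k/n)^2\le\sum_ta_{r,t}+L(k/n)^2\le2Q+1$. Summing over $t$ bounds the second expression in the lemma by $1/(2\eta)+\eta(2Q+1)/2$. By (1) this is at most $2\eta Q$. $\Box$ (Lemma 5)

*(Proof of Lemma 6)* Let $x$ attain $F_S(u)$, and consider round $t$. If $u_y>0$, the numbers $x_{r,y}/u_y$ lie in $[0,1]$ and have sum at most $h$. Hence $\sum_rx_{r,y}s_{r,y}\le u_yD_{y,J}\le u_yG_t^*$.

Sum over $y$, and use $s_{r,y}\ge g_{r,y}-w_{r,t}-1/h$ and $w_{r,t}\ge0$. This gives

$$\frac nk\,G_t^*\ge F_S(u)-\sum_{r\in S}w_{r,t}-\frac{|S|}h.$$

Served persons have positive surplus, so $\sum_ra_{r,t}\,g_{r,y_t}\ge G_t+\sum_ra_{r,t}w_{r,t}$. Put $\Gamma=\sum_{t,r}a_{r,t}\,g_{r,y_t}$. Applying Lemma 4(c) in each round, conditionally on the past, and then Lemma 5, we obtain

$$\frac{\mathbb E\Gamma}{Q}\ge F_S(u)-\frac{|S|}h-2\eta|S|-\frac nk\cdot\frac{\ln(NJ)}\gamma.$$

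Since $\ln(NJ)\le2\Lambda=2h\eta^3$ and $1/\gamma\le6\eta^{-2}$, the last term is at most $12\eta pn$.

By Lemmas 4(a) and 5, the matrix $\hat x_{r,y}=(Q+1)^{-1}\sum_{t:y_t=y}a_{r,t}$ is feasible for $F_S(\hat u)$. Its value is $\Gamma/(Q+1)$, which is at least $\Gamma/Q-|S|/Q$ because $\Gamma\le(Q+1)|S|$. Finally, $1/h$ and $1/Q$ are at most $\eta$. $\Box$ (Lemma 6)

*(Proof of Lemma 7)* (a) Restrict an optimal matrix for $F(u)$ to $S$. Its expected value is $pF(u)$. The sum of column $y$ has mean at most $hu_y$ and variance at most $p\sum_rx_{r,y}^2\le hu_y^2$. Its expected excess over $hu_y$ is thus at most $\sqrt h\,u_y$. Removing all excesses costs at most $\sqrt h\,n/k=pn/\sqrt h\le\eta pn$ in expectation.

(b) A direct union bound over $\hat u$ would give an error of order $\sqrt\eta\,pn$. We pass to the dual and approximate at two scales.

Linear programming duality, applied to the column sum constraints, gives

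$$F(u)=\min_{\lambda\in[0,1]^{\mathcal V'}}\Big\{k\sum_y\lambda_yu_y+\sum_{r\in\mathcal R}\psi_r(u,\lambda)\Big\},$$

where $\psi_r(u,\lambda)$ is the maximum of $\sum_y(g_{r,y}-\lambda_y)x_y$ subject to $0\le x_y\le u_y$ and $\sum_yx_y\le1$. Multipliers above 1 are unnecessary because $g\le1$. The same formula holds for $F_S$, with $h$ and $S$ in place of $k$ and $\mathcal R$.

Filling the best values first shows that

$$\psi_r(u,\lambda)=\int_0^1\min\Big\{1,\sum_{y:\ g_{r,y}-\lambda_y>z}u_y\Big\}\,dz\ \in[0,1].\tag{3}$$

For each of the at most $N^L$ possible values $u$ of $\hat u$, fix a minimizer $\lambda$ for $F(u)$ and put $f^u=(\psi_r(u,\lambda))_r$. This vector does not depend on $S$. Write $X(f)=\sum_r(\mathbf 1[r\in S]-p)f_r$. Since $h=pk$,

$$F_S(u)-pF(u)\le X(f^u).\tag{4}$$

We next construct a coarse approximation of $f^u$. Round $\lambda$ down to a vector $\tilde\lambda$ of multiples of $1/h$. This changes each $\psi_r$ by at most $1/h$. Draw $L_0=\lceil n/(k\eta)\rceil$ independent values from the distribution $ku/n$, and let $\tilde u$ give weight $n/(kL_0)\le\eta$ to each draw.

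If a set of values has $u$-weight $b>0$, its $\tilde u$-weight $\tilde b$ has mean $b$ and variance at most $\eta b$. The function $z\mapsto\min\{1,z^2\}$ is 2-Lipschitz, so

$$\mathbb E\big(\min\{1,\tilde b\}-\min\{1,b\}\big)^2\le4\,\mathbb E\big(\sqrt{\tilde b}-\sqrt b\big)^2\le\frac{4\,\mathbb E(\tilde b-b)^2}{b}\le4\eta.$$

For $b=0$ the left side is zero. By (3) and Jensen's inequality, $\mathbb E(\psi_r(\tilde u,\tilde\lambda)-\psi_r(u,\tilde\lambda))^2\le4\eta$. Some outcome of the draws therefore gives a vector $\tilde f^u=(\psi_r(\tilde u,\tilde\lambda))_r$ with

$$\|f^u-\tilde f^u\|_2^2\le(8\eta+2/h^2)\,n\le10\eta n.$$

The vector $\tilde f^u$ is determined by $L_0$ pairs $(y,\tilde\lambda_y)$, so it ranges over at most $(N(h+1))^{L_0}$ possibilities.

For $f\in[-1,1]^n$ and $0<t\le1$, we have

$$\mathbb E e^{tX(f)}\le\exp\Big(p\sum_r(e^{tf_r}-1-tf_r)\Big)\le e^{t^2p\|f\|_2^2}.$$

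Hence every finite family $\mathcal F\subseteq[-1,1]^n$ satisfies

$$\mathbb E\max_{f\in\mathcal F}X(f)\le\frac{\ln|\mathcal F|}t+tp\max_{f\in\mathcal F}\|f\|_2^2.$$

For the vectors $\tilde f^u$ we have $\ln|\mathcal F|\le L_0\Lambda\le2\eta^2pn$, and $t=\eta$ gives $3\eta pn$. For the differences $f^u-\tilde f^u$ we have $\ln|\mathcal F|\le L\Lambda\le2\eta pn$, and $t=1$ gives $12\eta pn$. Together with (4), these bounds prove (b). $\Box$ (Lemma 7)

We now complete the proof of the theorem.

*Anonymity and time.* Given $m$, the marginals of the assignment form a plan, so Lemma 1(a) applies. Since $k\ge4h$, (1) gives $L/n=Q/k\le\eta$. There are thus at most $n$ rounds, each computing $NJ$ weights. The last step is a minimum cost flow followed by Lemma 1(b).

*Differential privacy.* Fix a transcript $o=(y_t,\ell_t)_t$. Given $o$, each person's prices, surpluses and indicators $a_{r,t}$ are determined by that person's index and record. We may therefore apply Lemma 4(b) in every round. By Lemma 5, adding $r$ to a fixed sample multiplies the probability of $o$ by at most $e^{2\gamma(Q+1)}=e$.

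We finish as in [13]. Let two tables differ at $r$, and let $P_0$ be the probability of $o$ given $r\notin S$, which is the same for both. For either table, the probability of $o$ lies between $(1-p)P_0$ and $(1-p+ep)P_0$. Since $p\le\varepsilon/4\le1/4$, the ratio of these bounds is $1+ep/(1-p)\le e^\varepsilon$. The histogram is a function of $o$, so the release satisfies $\varepsilon$-DP.

*Loss.* Put $V(\tau)=2(n-\max_{u\in U}F(u))\ge0$. Given any $Pk$-anonymization $\Delta^*$, average its plans over its random histogram $m^*$. The result is feasible for $F(\mathbb E m^*/k)$ and has value $n-\frac n2\mathrm{Loss}(\Delta^*,\tau)$. Thus

$$V(\tau)\le n\,\mathrm{OPT}_k(\tau).\tag{5}$$

Let $u^*$ maximize $F$ on $U$. Lemmas 7(a), 6 and 7(b), with $\mathbb E|S|=pn$, give $\mathbb EF(\hat u)\ge F(u^*)-32\eta n$.

Step 3 of Algorithm 2 gives $m/k\ge(1-L/n)\hat u\ge(1-\eta)\hat u$. Scaling a feasible matrix shows that $F(m/k)\ge F(\hat u)-\eta n$. By Lemma 3 and (1),

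$$n\,\mathrm{Loss}(\Delta,\tau)\le V(\tau)+66\eta n\le V(\tau)+132\,\zeta n.\tag{6}$$

With (5), this proves the theorem. $\Box$

The final bound in (6) also holds for the constant table when $h<\Lambda$. The analysis remains valid if $\Lambda$ is replaced by any larger number, both in the mechanism and in $\zeta=(\Lambda/(\varepsilon k))^{1/3}$.

## 4 Optimality of the Rate

**Theorem 2** (lower bound). *There are absolute constants $c_0>0$ and $k_0$ with the following property. Let $k\ge k_0$ be an integer, let $2k$ divide $n$, and let $N\ge n^2$. Then there is a $\{0,1\}$-valued loss function with at most $N$ released values such that every $\varepsilon$-DP $Pk$-anonymization $\Delta$ has a table $\tau$ with*

$$\mathrm{OPT}_k(\tau)=0,\qquad \mathrm{Loss}(\Delta,\tau)\ge c_0\min\Big\{1,\Big(\frac{\ln N}{\varepsilon k}\Big)^{1/3}\Big\}.$$

Here $\ln(3nN)\le2\ln N$, so the bound matches Theorem 1. The instance has two kinds of persons. The majority can be served only if the release spreads over many types of record. A small minority can be served only if the records reveal a separate secret for each type. DP limits how many of these secrets can be revealed.

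*(Proof of Theorem 2)* Let $\beta$ be the minimum in the statement, and put

$$s=\lfloor\beta k/4096\rfloor,\qquad K=k-s,\qquad M=\lfloor N/n\rfloor.$$

We have $\beta\ge k^{-1/3}$ and $M\ge\lfloor\sqrt N\rfloor\ge2k$. Taking $k_0$ large therefore ensures that

$$s\ge\frac{\beta k}{8192},\qquad 5\sqrt{\frac{\ln(2k)}k}\le\frac\beta4,\qquad \ln M-16\ge\frac{\ln N}4,\qquad N^{-1/2048}\le\frac12.$$

Take $\sigma_1,\dots,\sigma_K$ from Lemma 2.

*The instance.* A released value is a triple $(b,a,z)$, with block $b\le n/(2k)$, type $a\le2k$ and tag $z\le M$. Each block $b$ has $2k$ persons.

- For every $j$, two persons hold $(b,\sigma_j)$ and $(b,-\sigma_j)$. The value $(b,\sigma)$ has loss zero on $(b,a,z)$ when the $a$th entry of $\sigma$ is $+1$.
- The other $2s$ persons hold $(b,f_b)$, where $f_b$ is a map from types to tags. This value has loss zero on $(b,a,z)$ when $z=f_b(a)$.

All other losses are 1. We choose the maps $f_b$ independently and uniformly.

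Consider releasing each $(b,a,f_b(a))$ once. Give each person of the first kind weight $1/k$ on the $k$ records of loss zero. Give each person of the second kind weight $1/(2k)$ on every record of the block. Each column sums to $K/k+s/k=1$, so this is a plan, and $\mathrm{OPT}_k(\tau)=0$.

*The loss of one block.* Condition on the table and on the histogram released by $\Delta$. Let block $b$ have $2kt_b$ released records, so that $\sum_b(1-t_b)=0$. Among these records, let $q_{a,z}$ be the fraction with type $a$ and tag $z$. If $t_b=0$, take any fixed distribution. Put

$$q_a=\sum_zq_{a,z},\qquad q=(q_a)_a,\qquad \phi=\sum_aq_{a,f_b(a)}.$$

By Lemma 1(a), a person's probability of loss zero is at most $1/k$ times the number of records of loss zero for that person. So the holder of $(b,\sigma)$ has expected loss at least $(1-t_b-t_b\langle\sigma,q\rangle)_+$. The pair $\pm\sigma_j$ consequently loses at least

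$$\max\big\{0,\ \ 2(1-t_b),\ \ 1-t_b+t_b|\langle\sigma_j,q\rangle|\big\}.\tag{7}$$

Each holder of $(b,f_b)$ loses at least $(1-2t_b\phi)_+$.

Let $E_b$ be the event that $\|q\|_2<\beta$ and $\phi>1/8$. We claim that the conditional expected loss of the block is at least

$$K(1-t_b)+s\,\mathbf 1[E_b\text{ fails}].\tag{8}$$

By (7), the loss is always at least $K(1-t_b)$. If $E_b$ fails, one of four cases supplies the additional $s$.

- If $t_b\ge2$, the first term of (7) exceeds $1-t_b$ by at least 1 for each pair.
- If $t_b\le1/2$, the second term exceeds it by at least $1/2$ for each pair.
- If $t_b>1/2$ and $\|q\|_2\ge\beta$, the third term and Lemma 2 give a total excess of at least $K\beta/8\ge s$.
- If $t_b<2$ and $\phi\le1/8$, the $2s$ holders of $(b,f_b)$ each lose at least $1/2$.

*The probability of $E_b$.* First fix numbers $q_{a,z}$ with $\|q\|_2<\beta$, and let only $f_b$ be random. The types with $q_a>16\beta^2$ have total mass below $1/16$. For the remaining types, the variables $Y_a=q_{a,f_b(a)}/(16\beta^2)$ are independent and lie in $[0,1]$, and $\sum_a\mathbb EY_a\le1/(16\beta^2M)$.

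The event $\phi>1/8$ requires $\sum_aY_a>1/(256\beta^2)$. By convexity, $\mathbb E M^{Y_a}\le1+M\,\mathbb EY_a$. Markov's inequality now gives

$$\Pr[\phi>1/8]\le\exp\Big(\frac{16-\ln M}{256\beta^2}\Big)\le N^{-1/(1024\beta^2)}.$$

Next compare the true input with the table in which $f_b$ is replaced by a fixed map. The release on that table is independent of $f_b$, so the preceding bound applies to it. The two tables differ in at most $2s$ records. Using DP for each $f_b$ and then averaging, we obtain

$$\Pr[E_b]\le e^{2s\varepsilon}N^{-1/(1024\beta^2)}.$$

Since $\varepsilon k\beta^3\le\ln N$, we have $2s\varepsilon\le\ln N/(2048\beta^2)$. Thus $\Pr[E_b]\le N^{-1/2048}\le1/2$.

Sum (8) over the blocks and take expectations. The terms $K(1-t_b)$ cancel, so the average loss is at least $s/(4k)\ge2^{-15}\beta$. Some choice of the maps $f_b$ attains this bound. $\Box$

## 5 Applying the Mechanism to Other Release Settings

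### 5.1 Unbounded Losses

When the optimum is much smaller than the largest possible loss, a relative guarantee is more informative. We also allow infinite loss, which can mark a generalization that does not contain the true value.

**Theorem 3.** *Let $c$ take values in $\{0\}\cup[1,2^{nN}]\cup\{\infty\}$, and let $0<\alpha\le1$. There is a polynomial-time $\varepsilon$-DP $Pk$-anonymization with the following property. Whenever $\mathrm{OPT}_k(\tau)<\infty$, there is a random set $O\subseteq\mathcal R$ such that*

$$\mathbb E|O|=O(\zeta n/\alpha),\qquad \frac1n\,\mathbb E\sum_{r\notin O}c_{r,\Delta(\tau)(r)}\le(1+\alpha)\,\mathrm{OPT}_k(\tau).$$

For fixed $\alpha$, the number of exceptions has optimal order, because the optimum in Theorem 2 is zero.

*(Proof of Theorem 3)* We may assume $\zeta\le1$. For $0\le j\le nN+n$, let $V_j$ be $V(\tau)$ for the bounded loss $c^{(j)}=\min\{1,2^{-j}c\}$. It is the value of a linear program whose feasible set does not depend on $\tau$, and changing one record changes it by at most 1. By (5),

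$$2^jV_j\le n\,\mathrm{OPT}_k(\tau).\tag{9}$$

Put $b=340\zeta n/\alpha$, which is at least 1. Define $e_j=\max\{V_j-2b,\ 2b-V_{j-1}\}$, omitting the second term when $j=0$. Draw $j$ with probability proportional to $\exp(-\varepsilon e_j/4)$. This choice satisfies $\varepsilon/2$-DP [22]. Then run the mechanism of Theorem 1 with loss $c^{(j)}$ and parameter $\varepsilon/2$.

Composition gives $\varepsilon$-DP. Mixtures of plans are plans, so $Pk$-anonymity holds. By (6), the expected total $c^{(j)}$-loss, given $j$, is at most $V_j+170\zeta n=V_j+\alpha b/2$.

A finite optimum is at most $2^{nN}$, so (9) gives $V_{nN+n}\le1$. The least $j$ with $V_j\le2b$ therefore exists, and it has $e_j\le0$. There are at most $e^\Lambda$ candidates, and $\varepsilon b\ge340\Lambda/\zeta^2$. Hence

$$\Pr[e_j>b]\le e^{\Lambda-\varepsilon b/4}\le1/n.$$

On this event put $O=\mathcal R$, which adds at most 1 to $\mathbb E|O|$.

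Otherwise $V_j\le3b$, and either $j=0$ or $V_{j-1}\ge b$. Let $O$ consist of the persons whose loss is at least $2^j$. Its conditional expected size is at most $4b$. If $j=0$, the other persons have loss zero. If $j>0$, their expected total loss is at most

$$2^j(V_j+\alpha b/2)\le2^jV_j+\alpha\,2^{j-1}V_{j-1}\le(1+\alpha)\,n\,\mathrm{OPT}_k(\tau),$$

by (9). $\Box$

### 5.2 Sensitive Attributes

Suppose each person also holds a sensitive value $z_r\in\mathcal Z$. Conventional $k$-anonymization copies this column unchanged and asks for anonymity only of the quasi-identifiers. We keep that benchmark. As in [18], Definition 1 refers to the quasi-identifier columns, and so does the loss. We require DP of the entire release.

**Theorem 4.** *Let $c$ take values in $[0,1]$, and put $\zeta'=((\ln(3nN)+|\mathcal Z|)/(\varepsilon k))^{1/3}$. There is a mechanism, running in time polynomial in $n$, $N$ and $|\mathcal Z|$, such that:*

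- *the entire release satisfies $\varepsilon$-DP;*
- *its quasi-identifier part is a $Pk$-anonymization with loss at most $\mathrm{OPT}_k(\tau)+O(\zeta')$;*
- *the expected fraction of persons whose sensitive value is altered is $O(\zeta')$.*

We use two known facts about the density proportional to $e^{-f}$, where $f$ is convex on a $d$-dimensional convex body. First, the mean of $f$ is at most $\min f+d$ [6]. Second, if $f$ is Lipschitz and efficiently computable, one can sample from a density within a factor $e^{\pm\delta}$ of it [2]. The time is polynomial in $d$, $1/\delta$, the Lipschitz constant, the diameter and the inverse inradius.

*(Proof of Theorem 4)* Obtain $m$ from steps 1–3 of Algorithm 2, with parameter $\varepsilon/2$ and with $\Lambda+|\mathcal Z|$ in place of $\Lambda$. In the constant-table case, $\zeta'$ is bounded below and a constant sensitive column suffices. Otherwise $m$ has at most $L$ nonzero entries.

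Consider the arrays $\mu_{y,z}\ge0$ with $\sum_z\mu_{y,z}=m_y$. They form a product of simplices of dimension at most $L|\mathcal Z|$. On this set define

$$H(\mu)=\min_{x\text{ a plan for }m}\Big\{\sum_{r,y}c_{r,y}x_{r,y}+\frac12\sum_{y,z}\Big|\mu_{y,z}-\sum_{r:\,z_r=z}x_{r,y}\Big|\Big\}.$$

The function $H$ is convex, is $\frac12$-Lipschitz in $\ell_1$, and is computed by a linear program. Changing one record changes it by at most 2. Its minimum $H_0$ is the least total loss of a plan for $m$.

Sample $\mu$ with $f=\varepsilon H/16$ and $\delta=\varepsilon/8$. This step satisfies DP with parameter $\varepsilon/4+2\delta=\varepsilon/2$. Round each entry up or down by a fixed rule that preserves the sums $m_y$. After rounding,

$$\mathbb E[H(\mu)-H_0]=O(L|\mathcal Z|/\varepsilon)=O(\zeta'n).$$

Here we used $L\le2n/(k\eta^2)$, $\eta\ge\zeta'$ and $|\mathcal Z|\le\varepsilon k\zeta'^3$. The rounded array is the histogram of the release, which therefore satisfies $\varepsilon$-DP.

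Let $x$ attain $H(\mu)$. For each $y$, take a transition matrix $A^y$ on $\mathcal Z$ that carries the masses $(\sum_{r:z_r=z}x_{r,y})_z$ to $(\mu_{y,z})_z$ and moves only half their $\ell_1$ distance. By the Birkhoff–von Neumann decomposition, draw an assignment with histogram $\mu$ that gives $(y,z)$ to $r$ with probability $x_{r,y}A^y_{z_r,z}$.

Its quasi-identifier marginals form the plan $x$, so $Pk$-anonymity holds. Its expected total loss plus its expected number of altered sensitive values equals $H(\mu)$. The loss alone is at least $H_0$, so the expected number of alterations is at most $H(\mu)-H_0$. Finally, (5) and (6) give $\mathbb EH_0\le n\,\mathrm{OPT}_k(\tau)+O(\zeta'n)$. $\Box$

## 6 Conclusions

For general bounded losses and a large set of released values, the price of adding $\varepsilon$-DP to optimal $Pk$-anonymization is $\Theta(\min\{1,(\ln N/(\varepsilon k))^{1/3}\})$. Once $k$ is large compared with $\ln(nN)/\varepsilon$, a publisher can have both notions at nearly the utility of anonymity alone, on every table.

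We have established:

- a polynomial-time mechanism attaining this rate, with no failure probability in either notion,
- a matching lower bound for all mechanisms,
- constant gaps showing that neither PRAM nor $k$-anonymous output can attain it,
- extensions to relative error and to sensitive attributes.

Practical constants, the optimal rate under $(\varepsilon,\delta)$-DP, and mechanisms without a trusted administrator remain open.

## A Proof of Lemma 2

Let $\xi\in\{\pm1\}^{2k}$ have independent uniform entries. Since $\mathbb E\langle\xi,q\rangle^2=\|q\|_2^2$ and $\mathbb E\langle\xi,q\rangle^4\le3\|q\|_2^4$, Hölder's inequality gives $\mathbb E|\langle\xi,q\rangle|\ge\|q\|_2/\sqrt3$.

Obtain a balanced vector $\sigma$ by flipping $\frac12|\sum_a\xi_a|$ uniformly chosen entries of the majority sign. By symmetry, each entry is flipped with probability at most $\sqrt{2k}/(4k)$. For every probability vector $q$ it follows that

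$$\mathbb E|\langle\sigma,q\rangle|\ge\tfrac12\|q\|_2-1/\sqrt{2k}.$$

Let $\sigma_1,\dots,\sigma_K$ be independent copies of $\sigma$, and let $\omega_1,\dots,\omega_K$ be independent uniform signs. Symmetrization bounds the expected largest deviation of an empirical mean by twice the corresponding average with random signs. The contraction principle says that composing with a 1-Lipschitz function does not increase that average [20]. Hence

$$\mathbb E\sup_q\Big(\mathbb E|\langle\sigma,q\rangle|-\frac1K\sum_j|\langle\sigma_j,q\rangle|\Big)\le\frac2K\,\mathbb E\max_a\sum_j\omega_j\sigma_{j,a}\le2\sqrt{\frac{2\ln(2k)}K}.$$

The last step is the usual bound for the maximum of $2k$ sums of $K$ independent signs. Fix an outcome for which the supremum is at most its mean. Since $K\ge k/2$, the two error terms add up to at most $5\sqrt{\ln(2k)/k}$. $\Box$
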